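# The Price of Exploiter: Joint Actions Are Unavoidable in Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A tabular zero-sum Markov game in which the players have $A$ and $B$ actions can be solved with a number of samples proportional to $A+B$. For large state spaces, the exploiter algorithm of Jin, Liu and Yu finds an $\epsilon$-approximate Nash policy in $\tilde O(H^3\,d\,AB\log|\mathcal F|/\epsilon^2)$ episodes. Here $H$ is the horizon, $\mathcal F$ is a realizable and complete value class, and $d$ is its V-type Bellman-Eluder dimension. The factor $AB$ enters through a uniform sampling step and looks avoidable. We prove that it is not: every self-play algorithm needs $\Omega(d\,AB\log|\mathcal F|/\epsilon^2)$ episodes. For $d\le B$ the hard games have horizon seven, and for large classes the two bounds agree up to an absolute constant. The lower bound extends to games with rich observations. With $m$ players, it shows that even a coarse correlated equilibrium requires $\Omega(A^m\log|\mathcal F|/\epsilon^2)$ episodes.

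## 1 Introduction

An equilibrium only has to withstand unilateral deviations, so a learner should not need to try every joint action. In tabular Markov games (MGs) this intuition is correct: Nash V-learning pays for $A+B$ actions rather than $AB$ pairs [3], and its successors learn coarse correlated equilibria without enumerating joint actions [11, 16].

Jin, Liu and Yu [13] treat large state spaces with a class $\mathcal F$ of action-value functions. A main player follows the Nash policy induced by an optimistic $f\in\mathcal F$, and an *exploiter* learns a best response to it. Accordingly, the class is assumed to represent best responses to induced policies. Their results on rich observations and feature selection rest on the V-type Bellman-Eluder (BE) dimension, and the corresponding algorithm samples both players' actions uniformly. This costs a factor $AB$, which raises the question:

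<p align="center"><b>Under the exploiter assumptions, can the joint action count <i>AB</i> be replaced by <i>A + B</i>?</b></p>

We show that it cannot. Our contributions are as follows.

- We prove a lower bound of $\Omega(d\,AB\log|\mathcal F|/\epsilon^2)$ episodes for every self-play algorithm (Theorem 4). Realizability and completeness hold exactly, the rewards and the Nash value are known, and the output may be any history-dependent policy. The V-type guarantee of [13] is therefore optimal in $d$, $A$, $B$, $\log|\mathcal F|$ and $\epsilon$ simultaneously.
- We show that the extra cost comes from having to learn the exploiter. In the same games, training against a true best responder removes the factor $dB$ (Proposition 7).
- We extend the bound to rich observations, with as few as four latent states per step (Corollary 8). We also extend it to $m$ players, where it is exponential in $m$ even for coarse correlated equilibria (Theorem 9).

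We do not determine the optimal power of $H$. Our value class does not encode the whole transition model, so the bounds do not cover the stronger assumption of a small class containing the true model or the true decoder.

**Technical Challenges.** Hiding a special entry in an $A\times B$ matrix does not work. Two no-regret learners find an approximate equilibrium in $\tilde O((A+B)/\epsilon^2)$ rounds, whether or not they locate the entry. The opponent therefore needs a threat that punishes ignorance of the entry. This threat must be hard to carry out in self-play, or the learner would train against it. Yet completeness appears to write the opponent's best threats into $\mathcal F$, where they are easy to learn.

We use the fact that completeness concerns only *induced* policies. In our games every induced policy places a bet, and a wrong bet loses in an easily reached state. A second threat lies behind a lock. It never improves the opponent's response to an induced policy, so the lock leaves no trace in $\mathcal F$. It does punish a learner who hedges or declines to bet.

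### 1.1 Related Works

**Markov Game.** Tabular self-play has a lower bound proportional to $A+B$ [2], and this dependence is attained in [3]. Exploiter-type algorithms for general function approximation appear in [9, 13, 18], building on the single-agent BE dimension [12]. The bounds of [15] for general low-rank games scale with the joint action count. This dependence has been avoided using per-player value classes [5, 17], and under conditions based on the decision-estimation coefficient [7].

Lower bounds involving joint actions are known for other objectives: reward-agnostic learning [19], distributionally robust equilibria [21], and Nash equilibria of many-player general-sum games [16]. We know of no earlier such bound for ordinary zero-sum self-play with bounded dimension.

**Markov Decision Process.** Lower bounds in terms of Bellman rank begin with [10]. A recent lower bound for low-rank MDPs multiplies the rank, the number of actions and the log-size of the class [20], so that three-factor product is not new. Applied to a game, a single-agent bound accounts for only one player's actions. Our lock adapts the combination locks of [14] and the unlearnable rank-two transitions of [1]. Our information argument is a sequential form of the classical second-moment method.

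**Matrix games.** Approximate equilibria can be found from nearly linearly many entries [8], whereas finding a pure saddle point can require quadratically many [6]. Our construction has a similar flavor: it makes every approximate solution of the Markov game as hard to find as one particular exact solution of a stage game.

## 2 Preliminaries

We consider finite episodic two-player zero-sum MGs with horizon $H$, a fixed initial state $s_1$, and action sets $[A]$ for the max-player and $[B]$ for the min-player. Each step has its own layer of states. Rewards $r_h(s,a,b)$ are deterministic and nonnegative, and sum to at most one in an episode. Transitions are denoted by $\mathbb P_h$.

**Policy, value function.** Let $V^{\mu,\nu}$ be the expected return of policies $(\mu,\nu)$ from $s_1$. Put $V^{\mu,\dagger}=\inf_\nu V^{\mu,\nu}$ and $V^\star=\sup_\mu V^{\mu,\dagger}$. We write $Q_h^\star$ for the Nash action-value function and, for Markov $\mu$, $Q_h^{\mu,\dagger}$ for the action-value function under a best response.

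**Learning objective.** A *self-play algorithm* chooses both players' actions, using all its observations and its own randomness. A policy $\mu$ is *$\epsilon$-approximate Nash* if $V^{\mu,\dagger}\ge V^\star-\epsilon$. If the max-player uses $\mu^k$ in episode $k$, the regret is $\mathrm{Reg}(K)=\sum_{k\le K}(V^\star-V^{\mu^k,\dagger})$.

### 2.1 Function Approximation

The learner knows product classes $\mathcal F=\prod_h\mathcal F_h$ and $\mathcal G=\prod_h\mathcal G_h$ of $[0,1]$-valued functions of $(s,a,b)$. We set $f_{H+1}=0$.

A *tie-breaking rule* assigns a maximin strategy to each matrix. Applying it to $f_h(s,\cdot,\cdot)$ gives the induced policy $\mu_{f,h}(s)$. Define

$$V^\mu_{g,h}(s)=\min_b\ \mathbb E_{a\sim\mu_h(s)}\,g_h(s,a,b),\qquad \mathcal T_h^\mu g=r_h+\mathbb P_hV^\mu_{g,h+1}.$$

The Nash Bellman operator is $\mathcal T_hf=\mathcal T_h^{\mu_f}f$. The following are the assumptions of [13] with zero approximation error.

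**Assumption 1 (Realizability).** $Q^\star\in\mathcal F$, and $Q^{\mu_f,\dagger}\in\mathcal F$ for all $f\in\mathcal F$.

**Assumption 2 (Completeness).** $\mathcal T_h^{\mu_f}g\in\mathcal G_h$ for all $f,g\in\mathcal F$ and all $h$.

When $\mathcal G=\mathcal F$, Assumption 2 implies Assumption 1 by backward induction.

## 3 Main Results

Throughout, $A,B\ge8$ and

$$\epsilon_0=\begin{cases}2^{-7}&\text{if }A\ge\min\{B,\,50\ln B\},\\ 1/(16B^2)&\text{otherwise.}\end{cases}$$

The proofs are in Appendix A.

### 3.1 Construction

**The stage game.** We need a matrix game in which a small bonus at one entry makes the maximin player bet on that entry. Let $E_{ab}$ be the matrix with a one at $(a,b)$ and zeros elsewhere.

**Lemma 1 (Betting game).** *Let $0<\delta\le8\epsilon_0$. There exist*

- *a matrix $U\in[-\frac14,\frac14]^{A\times B}$,*
- *sets of rows $\mathcal A^\circ$ and columns $\mathcal B^\circ$, of sizes at least $A/4$ and $B/4$,*
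- *a "safe" row outside $\mathcal A^\circ$, and*
- *numbers $\alpha\in(0,1]$ and $v\ge0$ with $\delta\alpha-v\ge\delta/2$,*

*such that the following hold for every $(a,b)\in\mathcal A^\circ\times\mathcal B^\circ$.*

1. *The safe row has minimum entry $0$, and is maximin for $U$ and for $U-\delta E_{ab}$.*
2. *The matrix $U+\delta E_{ab}$ has a maximin strategy $p_{ab}$ that puts mass $\alpha$ on $a$ and no mass on the rest of $\mathcal A^\circ$.*
3. *In $U+\delta E_{ab}$, the strategy $p_{ab}$ earns at least $v$ against every column, and exactly $v$ against $b$.*

*If $B\le A$, all these maximin strategies are unique.*

We use any tie-breaking rule that selects these strategies for these matrices and their constant shifts. When $B\le A$, every rule does so.

**Hidden parameters.** Fix an episode budget $n\ge1$ and positive integers $d,N,q,L,D$ with

$$2\le q\le B,\qquad q^L\ge dB,\qquad q^D\ge d.$$

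Put $H=L+D+4$ and $Y=2qLn$. A *cell* is an element of $\mathcal C=[d]\times\mathcal A^\circ\times\mathcal B^\circ$, and a *hypothesis* is an element of $\Theta=\mathcal C\times[N]$.

Let $\mathcal X=\{0,1\}^{\lceil\log_2(|\Theta|+1)\rceil}$. Assign distinct nonconstant parity functions $\chi_\theta:\mathcal X\to\{\pm1\}$ to the hypotheses. For uniform $x$, the values $\chi_\theta(x)$ are pairwise independent fair signs.

A game is specified by a hypothesis $\theta=(c,\kappa)$ and by *keys* $k_h:[Y]\to[q]$ for $2\le h\le L+1$. Everything else is known to the learner.

**Dynamics.** During the first $H-2$ steps there is no reward, and the max-player's actions have no effect.

1. *Start (step $1$).* The game moves to a uniform $y\in[Y]$.
2. *Lock (steps $2,\dots,L+1$).* At state $y$, the action $b=k_h(y)$ leads to a fresh uniform state in $[Y]$, or to $\top$ if $h=L+1$. Every other action leads to $\bot$, and $\bot$ leads to $\bot$.
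3. *Gate (step $L+2$).* At $\top$, the action $b=2$ enters a corridor. Every other action at $\top$, and every action at $\bot$, leads to the root of a tree.
4. *Routing (steps $L+3,\dots,H-2$).* The tree has $d$ leaves, all at depth $D$, and at most $q$ children per node. The min-player's action selects a child through a fixed surjection. The leaves are the *public rooms* $1,\dots,d$. The corridor leads in $D$ steps to room $0$, the *vault*.
5. *Room (step $H-1$).* The state is $(j,x)$, where $j$ is the room and $x\in\mathcal X$ is fresh and uniform. The reward is $\frac14+u_j(a,b)$, where $u_0\equiv-\delta/4$ and $u_j=U$ for $j\ge1$.
6. *Outcome (step $H$).* The state is $Z\in\{\pm1\}$, with mean $4\delta\chi_\theta(x)I_c(j,a,b)$. The reward is $(1+Z)/4$.

For $c=(i_c,a_c,b_c)$, the indicator in the last step is

$$I_c(j,a,b)=\mathbf 1\{(j,a,b)=c\}+\mathbf 1\{j=0,\ a=a_c\}.$$

The action-value function at step $H-1$ is thus

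$$g^\theta((j,x),a,b)=\tfrac12+u_j(a,b)+\delta\chi_\theta(x)I_c(j,a,b).$$

**The function class.** Let $W\subset\mathbb R^{\{0,\dots,d\}}$ contain two vectors for each $i\in[d]$. Both vanish outside coordinates $0$ and $i$, where they are given by

$$(w_0,w_i)=\Big(\frac\delta4,\ \frac v2\Big)\qquad\text{and}\qquad(w_0,w_i)=\Big(-\frac\delta4,\ -\frac{\delta\alpha-v}2\Big).\tag{1}$$

These will be the room values, relative to $\frac12$, of a correct and an incorrect induced policy. Since $\delta\alpha-v\ge\delta/2$, and hence $v\le\delta/2$, every $w\in W$ satisfies

$$w_0\ \ge\ \min_{j\ge1}w_j.\tag{2}$$

For $h\le L+1$, let $Q_h^w$ be the constant $\frac12+\min_{j\ge1}w_j$. For $L+2\le h\le H-2$, let

$$Q_h^w(s,a,b)=\tfrac12+\min\{w_j:\text{room }j\text{ is reachable after playing }b\text{ at }s\}.$$

Set $\mathcal F_h=\{Q_h^w:w\in W\}$ for $h\le H-2$, $\mathcal F_{H-1}=\{g^\theta:\theta\in\Theta\}$, and $\mathcal F_H=\{r_H\}$. This class does not depend on the hidden parameters.

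**Proposition 2 (Exact completeness).** *Every game in the family satisfies Assumptions 1 and 2 with $\mathcal G=\mathcal F$. All the games have the same Nash value, which is at least $\frac12$.*

Inequality (2) is the reason. Against an induced policy, opening the lock is worth nothing, so no Bellman backup depends on the keys.

### 3.2 Complexity Measure

We recall the definition from [13, Appendix B]. Let $\mathcal H$ be a function class and $\Pi$ a family of distributions. Then $\dim_{\rm DE}(\mathcal H,\Pi,\omega)$ is the greatest length of a sequence $\rho_1,\rho_2,\ldots\in\Pi$ for which there are $\omega'\ge\omega$ and $e_1,e_2,\ldots\in\mathcal H$ with

$$\sum_{s<t}(\mathbb E_{\rho_s}e_t)^2\le\omega'^2<(\mathbb E_{\rho_t}e_t)^2\quad\text{for all }t.\tag{3}$$

Let $\nu_{f,g}$ play the minimizing action in the definition of $V_g^{\mu_f}$, taking the least index in a tie. Let $\mathcal H_h$ consist of the functions

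$$s\mapsto\mathbb E_{a\sim\mu_{g,h}(s),\,b\sim\nu_{g,g',h}(s)}\big[(f_h-\mathcal T_h^{\mu_g}f)(s,a,b)\big],\qquad f,g,g'\in\mathcal F.$$

The *V-type BE dimension* is

$$\dim_{\rm VBE}(\mathcal F,\omega)=\max_h\min_\Pi\ \dim_{\rm DE}(\mathcal H_h,\Pi,\omega).$$

The minimum is over two families: the point masses on states, and the step-$h$ state distributions of the pairs $(\mu_f,\nu_{f,g})$.

**Proposition 3 (Low dimension).** *In every game of the family, $\dim_{\rm VBE}(\mathcal F,\omega)\le d$ for all $\omega>0$. Moreover, at each step, the state distributions of all policy pairs are mixtures of $d+1$ fixed distributions. Under any other convention for ties in $\nu_{f,g}$, the dimension is $O(d\log(2+d/\omega))$.*

### 3.3 Theoretical Guarantees

**Theorem 4 (Lower bound for self-play).** *Let $A,B\ge8$, $d\ge1$ and $0<\epsilon\le\epsilon_0$. Put $H=5+2\max\{1,\lceil\log_Bd\rceil\}$, and let $N\ge(dAB)^H$ be an integer. There are a finite family of horizon-$H$ games, a tie-breaking rule and a class $\mathcal F$ with $|\mathcal F|\le N^2$ such that:*

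*(a) Every game satisfies Assumptions 1 and 2 with $\mathcal G=\mathcal F$, and $\dim_{\rm VBE}(\mathcal F,\omega)\le d$ for all $\omega>0$. If $B\le A$, this holds for every tie-breaking rule.*

*(b) For every self-play algorithm that uses at most*

$$2^{-21}\,\frac{d\,AB\ln N}{\epsilon^2}$$

*episodes, there is a game in the family on which its output is $\epsilon$-approximate Nash with probability at most $1/8$. The output may be history-dependent.*

For example, take $d=1$, $A=B$, $N=A^{14}$ and constant $\epsilon$. The horizon is seven and $\log|\mathcal F|=O(\log A)$, yet $\Omega(A^2\log A)$ episodes are necessary.

We compare this with the V-type theorem of [13, Appendix B.2]. Under Assumptions 1 and 2, their algorithm with Option II uses $H$ episodes per iteration. With probability $1-p$, its first $K$ iterates satisfy

$$\sum_{k\le K}(V^\star-V^{\mu^k,\dagger})\le O\Big(H\sqrt{AB\cdot\dim_{\rm VBE}(\mathcal F,1/K)\cdot K\log(KH|\mathcal F||\mathcal G|/p)}\Big).\tag{4}$$

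The horizon in Theorem 4 is at most logarithmic in $d$, so the two results always match up to logarithmic factors. For $d\le B$ and large $N$ they match up to a constant.

**Corollary 5 (Minimax sample complexity).** *Let $d\le B$, $\epsilon\le\epsilon_0$ and $N\ge\max\{(dAB)^7,1/\epsilon\}$. Consider all horizon-seven problems satisfying Assumptions 1 and 2, with $|\mathcal F|,|\mathcal G|\le N^2$ and V-type BE dimension at most $d$ at every scale. The minimax number of episodes for finding an $\epsilon$-approximate Nash policy with probability $2/3$ is $\Theta(d\,AB\ln N/\epsilon^2)$.*

**Corollary 6 (Regret).** *Take $A,B,d,H,N$ as in Theorem 4, and let $K\ge2^{-21}dAB\ln N/\epsilon_0^2$. Every self-play algorithm has*

$$\mathbb E\,\mathrm{Reg}(K)\ge2^{-11}\sqrt{d\,ABK\ln N}$$

*on some problem with $|\mathcal F|\le N^2$ that satisfies part (a).*

### 3.4 Adversarial Opponents

The same games become much easier when someone else plays the exploiter.

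**Proposition 7 (Learning from a true exploiter).** *There is an algorithm for the max-player alone such that, in every game of Theorem 4,*

$$\mathbb E\sum_{k\le K}(V^\star-V^{\mu^k,\nu^k})\le O\big(\sqrt{AK\ln N}\big).$$

*The opponent may know the game and may choose $\nu^k$ after seeing $\mu^k$.*

If the opponent best responds, the left side is $\mathbb E\,\mathrm{Reg}(K)$. A random iterate is then $\epsilon$-approximate Nash with probability $2/3$ after $O(A\ln N/\epsilon^2)$ episodes. Self-play needs $\Omega(dB)$ times as many.

## 4 Examples

The proofs for this section are in Appendix B.

**MGs with rich observation.** In the rich-observation model of [13], an unknown decoder partitions the states into latent states. States in the same part have identical rewards, outgoing transitions and incoming transition probabilities.

**Corollary 8 (Rich observations).** *Theorem 4 also holds with $H=4+\lceil\log_2(dB)\rceil+\max\{1,\lceil\log_2d\rceil\}$, for a family of rich-observation MGs with at most $2d+2$ latent states per step.*

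If the latent states were observed, $\tilde O(\mathrm{poly}(H)\,d(A+B)/\epsilon^2)$ episodes would suffice [3]. Replacing them by a complete value class therefore costs more than the usual factor $\log|\mathcal F|$: it also turns the sum of the action counts into their product.

**MGs with many players.** Suppose players $1,\dots,m-1$ each receive the return $R$, and player $m$ receives $1-R$. We express all values in terms of $R$. A function $f\in\mathcal F$ now induces a product policy $\pi_f$, which plays a Nash equilibrium of each stage game $f_h(s,\cdot)$, selected by a fixed rule. The exploiter of player $j$ uses the operator

$$(\mathcal T_h^{j,f}g)(s,\mathbf a)=r_h(s,\mathbf a)+\mathbb E_{s'}\ \operatorname*{opt}_{a_j'}\ \mathbb E_{\mathbf a'_{-j}\sim\pi_{f,h+1}(s')}\,g_{h+1}(s',\mathbf a'),$$

where $\operatorname{opt}$ is $\max$ for $j<m$ and $\min$ for $j=m$.

Call the problem *complete for every player* if each $j$ has a known product class $\mathcal F^j$ that is closed under $\mathcal T^{j,f}$ for all $f\in\mathcal F$. Each $\mathcal F^j$ then contains player $j$'s best-response action-value functions against all induced policies.

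An *$\epsilon$-coarse correlated equilibrium* (CCE) is a distribution over profiles of history-dependent policies such that no player gains more than $\epsilon$ by replacing her component with a fixed policy.

**Theorem 9 (Curse of multiagents).** *Let $m\ge2$, $A\ge8$, $N\ge A^{7m}$ and $0<\epsilon\le2^{-9}$. There are a family of horizon-seven games with $m$ players and $A$ actions each, a selection rule, and classes $\mathcal F,\mathcal F^1,\dots,\mathcal F^m$ of log-size $O(\ln N)$ such that:*

*(a) Every game is complete for every player, and some $\pi_f$ is an exact Nash equilibrium. At each step, all state distributions are mixtures of two fixed distributions.*

*(b) Every algorithm that uses at most $2^{-25}A^m\ln N/\epsilon^2$ episodes outputs an $\epsilon$-CCE with probability at most $1/4$ on some game in the family.*

With $N=A^{7m}$, the classes have log-size $O(m\log A)$. Hence no bound polynomial in $m$, $A$, $H$, $1/\epsilon$ and the log-sizes is possible, even for centralized learners. The case $m=2$ shows that the factor $AB$ remains when both players' best responses to induced policies are represented.

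## 5 Conclusion

Under the exploiter assumptions, the joint action count multiplies the V-type dimension and the log-size of the value class in the optimal sample complexity. The obstruction is that these assumptions describe only the threats against induced policies. A learner who hedges leaves that set of policies and meets threats that the class does not describe. The optimal dependence on the horizon remains open.

## Appendix A. Proofs for Section 3

### A.1 Proof of the Self-play Lower Bound

Fix an algorithm that plays $n$ episodes, adding dummy episodes if it stops early. Draw all key values $k_h(y)$ independently and uniformly. Let $P_\theta$ be the joint law of the keys, the algorithm's randomness and the transcript under hypothesis $\theta$. Let $P_0$ be the corresponding law when every outcome $Z$ is a fair sign. We use two lemmas, proved in Section A.4.

**Lemma 10 (The lock stays closed).** *Under $P_0$ and under each $P_\theta$, each episode reaches $\top$ with probability at most $2q^{-L}$. The same holds for an additional, $(n+1)$-th episode played by the algorithm.*

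For a map $\varphi$ from $\mathcal X$ to distributions over rows, and for $\theta=(c,\kappa)$, define

$$\Gamma_\theta(\varphi)=\mathbb E_x\big[\chi_\theta(x)\,\varphi(a_c\mid x)\big].$$

A player who follows $\varphi$ in the vault has expected return

$$\tfrac12-\tfrac\delta4+\delta\,\Gamma_\theta(\varphi).\tag{5}$$

**Lemma 11 (The hypothesis stays hidden).** *Suppose $N\ge\max\{|\mathcal C|^7,2^{42}\}$ and $n\le2^{-11}|\mathcal C|\ln N/\delta^2$. Let $\varphi$ be determined by the keys, the algorithm's randomness and the transcript. Then*

$$\frac1{|\Theta|}\sum_{\theta\in\Theta}P_\theta\big(\Gamma_\theta(\varphi)\ge\tfrac18\big)\le\tfrac18.$$

**Proof of Theorem 4.** Use the construction with

$$q=B,\quad D=\max\{1,\lceil\log_Bd\rceil\},\quad L=D+1,\quad\delta=8\epsilon,\quad n=\lfloor2^{-21}dAB\ln N/\epsilon^2\rfloor.$$

Then $|\mathcal F|\le(2d)^{H-2}\cdot dABN\le N^2$. Part (a) follows from Propositions 2 and 3, together with the uniqueness statement in Lemma 1.

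We have $dAB/16\le|\mathcal C|\le dAB$, $dAB\ge64$ and $H\ge7$, so Lemma 11 applies.

Let $\hat\mu$ be the output. Let $\nu_{\rm key}$ be the Markov policy that plays the true keys, enters the corridor, and otherwise plays action $1$. Let $\varphi(\cdot\mid x)$ be the conditional law of the max-player's action in the vault, given $x$, under $(\hat\mu,\nu_{\rm key})$. The transitions before the room do not involve $\theta$, so $\varphi$ depends only on the output and the keys.

If $\hat\mu$ is $\epsilon$-approximate Nash, then (5) and $V^\star\ge\frac12$ give

$$\tfrac12-\tfrac\delta4+\delta\,\Gamma_\theta(\varphi)\ \ge\ V^{\hat\mu,\dagger}\ \ge\ \tfrac12-\tfrac\delta8.$$

Hence $\Gamma_\theta(\varphi)\ge\frac18$. By Lemma 11, the success probability averaged over the family is at most $\frac18$. Some game attains at most this average. ∎

**Proof of Corollary 5.** The lower bound is Theorem 4. For the upper bound, apply (4) with $p=1/6$ and $K=\lceil c_1dAB\ln N/\epsilon^2\rceil$. The logarithm in (4) is $O(\ln N+\ln c_1)$. For a large absolute constant $c_1$, the average suboptimality of the iterates is therefore at most $\epsilon/6$ with probability $5/6$. By Markov's inequality, a uniformly chosen iterate succeeds with probability at least $2/3$. ∎

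**Proof of Corollary 6.** Apply Theorem 4 with $\epsilon=(2^{-21}dAB\ln N/K)^{1/2}\le\epsilon_0$ to the algorithm that outputs a uniformly chosen $\mu^k$. Suboptimality is nonnegative, so on some game $\mathbb E\,\mathrm{Reg}(K)\ge\frac78K\epsilon\ge2^{-11}\sqrt{dABK\ln N}$. ∎

### A.2 Proof of the Online Guarantee

**Proof of Proposition 7.** We use EXP4 [4]. With $A$ actions, $M$ experts and rewards in $[0,1]$, its expected regret to each fixed expert is $O(\sqrt{AK\ln M})$. The advice and rewards may depend on earlier rounds.

The max-player plays action $1$ at every step except $H-1$. At that step she runs EXP4, with one expert for each $\theta'\in\Theta$, who recommends the policy induced by $g^{\theta'}$. The expert weights are fixed before the episode, so this defines a Markov policy $\mu^k$.

Given the past, neither the state $(j,x)$ nor the opponent's simultaneous action depends on the row that she draws. The episode is thus one round of the expert problem, with the return as its reward. The expert for the true hypothesis is a Nash policy, so its conditional expected reward is at least $V^\star$ in every episode. Finally, $\ln|\Theta|\le2\ln N$. ∎

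### A.3 Proofs of the Structural Properties

**Proof of Lemma 1.**

*Case $B\le A$.* Put $k=\lfloor B/2\rfloor$, $\mathcal B^\circ=[k]$ and $\gamma=1/(8k)$. Use one safe row and $k$ betting rows $\beta_1,\dots,\beta_k$. The remaining $A-1-k\ge A/4$ rows form $\mathcal A^\circ$. For $b\in[k]$ and $a\in\mathcal A^\circ$, set

$$U(\text{safe},b)=0,\qquad U(a,b)=-2\delta\gamma,\qquad U(\beta_j,b)=\gamma-\tfrac14\mathbf 1\{j=b\}.$$

All entries in the other columns equal $\frac14$.

Against the uniform distribution on $[k]$, every row except the safe one has negative payoff, both in $U$ and in $U-\delta E_{ab}$. This proves item 1, with uniqueness.

Put $\alpha=1/(1+4\delta)$ and $v=2\delta\gamma\alpha$. Let $p_{ab}$ put mass $\alpha$ on $a$ and mass $4\delta\alpha$ on $\beta_b$. In $U+\delta E_{ab}$, it earns exactly $v$ against every column in $[k]$, and $\frac14$ against the others. Since $\delta\le\frac1{16}$ and $\gamma\le\frac1{16}$, we have $\delta\alpha-v=\delta\alpha(1-2\gamma)\ge\delta/2$.

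To prove optimality, let the min-player put mass $z=4(\gamma-v)\in(0,\frac1{2k})$ on $b$, and mass $\frac{1-z}{k-1}\ge\frac1k$ on each other column in $[k]$. Then:

- row $a$ earns $-2\delta\gamma+\delta z=v$;
- row $\beta_b$ earns $\gamma-z/4=v$;
- every other row earns at most $0<v$.

So $p_{ab}$ is maximin. Moreover, any maximin strategy $p$ is supported on $\{a,\beta_b\}$ and earns exactly $v$ against all columns in $[k]$. Comparing column $b$ with another column gives $\delta p(a)=p(\beta_b)/4$, so $p=p_{ab}$.

*Case $B>A$.* We first find $c_1,\dots,c_{B-1}\in[-1,1]^k$ and $0<\eta\le\sigma\le1$ such that

$$\|c_b\|^2=\sigma k,\qquad\langle c_b,c_{b'}\rangle\le(\sigma-\eta)k\ \ (b\ne b'),\qquad2k+1\le\tfrac34A,\qquad\delta\le\tfrac\eta8.$$

If $A\ge50\ln B$, take $k=\lceil16\ln B\rceil$, $\sigma=1$ and $\eta=\frac12$. By Hoeffding's inequality, two random sign vectors have inner product above $k/2$ with probability at most $e^{-k/8}\le B^{-2}$. A union bound gives the vectors.

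Otherwise $\delta\le1/(2B^2)$. Take $k=2$, $c_b=(\cos\frac{2\pi b}B,\sin\frac{2\pi b}B)$, $\sigma=\frac12$ and $\eta=\sin^2\frac\pi B\ge4/B^2$.

Now let $\mathcal B^\circ=[B-1]$. Use one safe row and $2k$ betting rows $(j,\xi)\in[k]\times\{\pm1\}$. The remaining rows form $\mathcal A^\circ$. Set

$$U((j,\xi),b)=\tfrac18\big(\sigma-\eta-\xi\,c_b(j)\big)\qquad(b\in\mathcal B^\circ),$$

and let all other entries be zero. Column $B$ is zero, so every matrix under consideration has value at most zero. The safe row attains zero, which proves item 1.

Let $t_b$ be the mixture of betting rows in which $j$ is uniform and $\xi$ has conditional mean $c_b(j)$. It earns $-\eta/8$ against $b$, and at least zero against every other column. Put $\alpha=1/(1+8\delta/\eta)\ge\frac12$. Let $p_{ab}$ play $a$ with probability $\alpha$ and follow $t_b$ otherwise. In $U+\delta E_{ab}$, it earns $\delta\alpha-(1-\alpha)\eta/8=0$ against $b$, and at least zero elsewhere. Items 2 and 3 hold with $v=0$. ∎

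**Proof of Proposition 2.** At step $H$ every backup equals $r_H$. At step $H-1$ every backup equals the true action-value function, which lies in $\mathcal F_{H-1}$.

For step $H-2$, let $f_{H-1}=g^\theta$ and $g_{H-1}=g^{\theta'}$, where $\theta$ and $\theta'$ are arbitrary hypotheses with cells $(i,a,b)$ and $(i',a',b')$. Define

$$w_j=\mathbb E_x\,V^{\mu_f}_{g,H-1}(j,x)-\tfrac12.$$

We claim that $w$ is the first vector in (1) if $\theta'=\theta$, and the second otherwise.

*The vault.* The policy $\mu_f$ plays $a$ when $\chi_\theta(x)=1$, and a fixed mixture of other rows when $\chi_\theta(x)=-1$. If $\theta'=\theta$, then $w_0=-\delta/4+\delta/2=\delta/4$. If $\theta'\ne\theta$, then $\chi_{\theta'}(x)$ is a fair sign independent of her action, so $w_0=-\delta/4$.

*Public rooms.* Unless $j=i$ and $\chi_\theta(x)=1$, the policy $\mu_f$ plays the safe row. No hypothesis changes that row, so these states contribute zero.

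In the remaining case she plays $p_{ab}$. If $\theta'=\theta$, her minimum payoff is $v$, which gives $w_i=v/2$.

Suppose $\theta'\ne\theta$. In the matrix $U$, the strategy $p_{ab}$ earns $v-\delta\alpha$ against $b$ and at least $v$ elsewhere. The hypothesis $\theta'$ changes these payoffs only if $(i',a')=(i,a)$, in which case it adds $\delta\alpha\chi_{\theta'}(x)$ to column $b'$. If $b'\ne b$, the minimum is still $v-\delta\alpha$. If $b'=b$, the minimum is $v-\delta\alpha+\delta\alpha\chi_{\theta'}(x)$. By pairwise independence, its mean given $\chi_\theta(x)=1$ is again $v-\delta\alpha$. In all cases $w_i=(v-\delta\alpha)/2$.

This proves the claim, so $\mathcal T^{\mu_f}_{H-2}g=Q^w_{H-2}\in\mathcal F_{H-2}$.

For $h<H-2$, we show that $\mathcal T_h^\mu Q^w=Q_h^w$ for every $\mu$ and every $w\in W$. For $h\ge L+2$, this is the recursion for the minimum over reachable rooms. By (2), the gate states $\top$ and $\bot$ both have value $\frac12+\min_{j\ge1}w_j$. All earlier backups therefore equal this constant, whatever the keys are.

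Assumption 2 follows with $\mathcal G=\mathcal F$, and so does Assumption 1. Taking $\theta=\theta'$ to be the true hypothesis gives $V^\star=\frac12+\frac v2$ if $d=1$, and $V^\star=\frac12$ if $d\ge2$. ∎

**Proof of Proposition 3.** No distribution can occur twice in a sequence satisfying (3). It is therefore enough to count the state distributions of the pairs $(\mu_f,\nu_{f,g})$.

Before the gate, every $g_h$ is constant, so $\nu_{f,g}$ plays action $1$. At the gate it also plays action $1$, by (2). Hence there is only one distribution at each step up to the root of the tree. From the root, $\nu_{f,g}$ follows a deterministic path, which gives at most $d$ distributions at each step up to $H-1$. At step $H$ all residuals vanish. Thus the dimension is at most $d$.

For arbitrary policies, the state distribution is a mixture of

- the uniform distribution on $[Y]$ and the point mass at $\bot$, in the lock;
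- the $d+1$ uniform distributions on the sets $\{j\}\times\mathcal X$, at step $H-1$;
- at most $d+1$ point masses, at every other step.

The last assertion follows by the standard elliptical potential argument. In a sequence of length $\ell$ satisfying (3), represent $\rho_t$ by its mixture weights $z_t\in\mathbb R^{d+1}$. Represent $e_t$ by its vector of component means $\bar e_t\in[-2,2]^{d+1}$. Put

$$\Sigma_t=\frac{\omega'^2}{4(d+1)}I+\sum_{s<t}z_sz_s^\top.$$

Then $\bar e_t^\top\Sigma_t\bar e_t\le2\omega'^2$, and Cauchy-Schwarz gives $z_t^\top\Sigma_t^{-1}z_t>\frac12$. Hence

$$(3/2)^\ell\le\frac{\det\Sigma_{\ell+1}}{\det\Sigma_1}\le(1+4\ell/\omega^2)^{d+1},$$

so $\ell=O(d\log(2+d/\omega))$. ∎

### A.4 Proofs of the Information Arguments

**Proof of Lemma 10.** Condition on everything observed before a lock state $y$ is drawn at step $h$. With probability at most $n/Y$, this state has already occurred at step $h$. Otherwise $k_h(y)$ has influenced no observation, so the chosen action equals it with probability at most $1/q$. The probability of passing all $L$ steps is at most

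$$\Big(\frac1q+\frac nY\Big)^L=q^{-L}\Big(1+\frac1{2L}\Big)^L\le2q^{-L}.\qquad∎$$

**Proof of Lemma 11.** Put $\lambda=4\delta\le\frac14$ and $\tau=\lfloor\ln N/(2\lambda^2)\rfloor\ge\ln N/(64\delta^2)$. The assumption on $n$ gives

$$n\le|\mathcal C|\tau/32,\qquad n\lambda^2\le2^{-7}|\mathcal C|\ln N.$$

Write $(j_t,x_t,a_t,b_t,Z_t)$ for the room, context, room actions and outcome in episode $t$. Let $I_{c,t}=I_c(j_t,a_t,b_t)$ and $T_c=\sum_{t\le n}I_{c,t}$. We write $\mathbb E_0$ for expectation under $P_0$.

*Step 1: most cells are rarely tested.* An episode tests at most one cell in a public room, and at most $dB$ cells in the vault. By Lemma 10 and $q^L\ge dB$, we have $\sum_c\mathbb E_0T_c\le3n$. Markov's inequality gives

$$\frac1{|\mathcal C|}\sum_cP_0(T_c>\tau)\le\frac{3n}{|\mathcal C|\tau}\le\frac3{32}.\tag{6}$$

*Step 2: truncated likelihood ratios.* Fix $c$. Let $J_t=I_{c,t}\mathbf 1\{\sum_{s<t}I_{c,s}<\tau\}$ mark its first $\tau$ tests. Define

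$$\Lambda_\kappa(t)=\prod_{s\le t}\big(1+\lambda J_s\chi_{(c,\kappa)}(x_s)Z_s\big),\qquad\bar\Lambda(t)=\frac1N\sum_{\kappa\le N}\Lambda_\kappa(t).$$

Under $P_0$, the outcome $Z_t$ is a fair sign given everything before it, including $x_t$ and $J_t$. Thus $\Lambda_\kappa(t)$ is a martingale with mean one, and so is $\Lambda_\kappa(t)^2/(1+\lambda^2)^{\sum_{s\le t}J_s}$. It follows that

$$\mathbb E_0\Lambda_\kappa(t)^2\le(1+\lambda^2)^\tau\le\sqrt N.\tag{7}$$

On $\{T_c\le\tau\}$, the variable $\Lambda_\kappa(n)$ equals the density of $P_{(c,\kappa)}$ with respect to $P_0$. For any event $E$, we therefore have

$$\begin{aligned}P_{(c,\kappa)}(E)&\le1-\mathbb E_0\big[\Lambda_\kappa(n)\,\mathbf 1_{E^{\mathsf c}}\,\mathbf 1\{T_c\le\tau\}\big]\\&\le\mathbb E_0\big[\Lambda_\kappa(n)\mathbf 1\{T_c>\tau\}\big]+\mathbb E_0\big[\Lambda_\kappa(n)\mathbf 1_E\big].\end{aligned}\tag{8}$$

*Step 3: the first $\tau$ tests do not reveal the cell.* The martingale $\bar\Lambda$ has increments

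$$\lambda J_tZ_t\cdot\frac1N\sum_\kappa\Lambda_\kappa(t-1)\,\chi_{(c,\kappa)}(x_t).$$

The indicator $J_t$ may depend on $x_t$, so we use only $J_t^2\le1$. The context $x_t$ is independent of earlier episodes, and the parities are orthonormal. By (7), each increment has second moment at most

$$\frac{\lambda^2}{N^2}\sum_\kappa\mathbb E_0\Lambda_\kappa(t-1)^2\le\frac{\lambda^2}{\sqrt N}.$$

Summing over $t$, and using $|\mathcal C|\le N^{1/7}$ and $N\ge2^{42}$, we obtain

$$\mathbb E_0(\bar\Lambda(n)-1)^2\le\frac{n\lambda^2}{\sqrt N}\le2^{-7}N^{-5/14}\ln N\le10^{-4}.$$

Hence the first term on the right of (8), averaged over $\kappa$, is at most $P_0(T_c>\tau)+0.01$.

*Step 4: one output fits few hypotheses.* Let $E_\kappa=\{\Gamma_{(c,\kappa)}(\varphi)\ge\frac18\}$. The function $x\mapsto\varphi(a_c\mid x)$ takes values in $[0,1]$, so Bessel's inequality gives $\sum_\kappa\Gamma_{(c,\kappa)}(\varphi)^2\le1$. Thus at most $64$ of the events $E_\kappa$ occur at once. By Cauchy-Schwarz and (7),

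$$\frac1N\sum_\kappa\mathbb E_0\big[\Lambda_\kappa(n)\mathbf 1_{E_\kappa}\big]\le N^{1/4}\sqrt{64/N}=8N^{-1/4}\le0.01.$$

Apply (8) with $E=E_\kappa$, and average over $\kappa$ and $c$. With (6), the total is at most $\frac3{32}+0.02<\frac18$. ∎

## Appendix B. Proofs for Section 4

**Proof of Corollary 8.** Use the construction with $q=2$, $L=\lceil\log_2(dB)\rceil$ and $D=\max\{1,\lceil\log_2d\rceil\}$. Then $H\ge7$, and the proof of Theorem 4 applies unchanged.

Decode a lock state $y$ as $k_h(y)$, a room state $(j,x)$ as $(j,\chi_\theta(x))$, and every other state as itself. Rewards and outgoing transitions depend only on the decoded state. Incoming probabilities agree within each part because $y$ and $x$ are drawn uniformly. There are at most three latent states in a lock layer, $2d+2$ in the room layer, and $d+1$ elsewhere. ∎

**Proof of Theorem 9.** Use the construction with

$$d=D=1,\quad L=2,\quad B=q=A,\quad\delta=32\epsilon,\quad n=\lfloor2^{-25}A^m\ln N/\epsilon^2\rfloor.$$

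Player $m$ is the min-player. A row is now a joint action of the team formed by players $1,\dots,m-1$.

Take the $A\times A$ matrix from the first case of Lemma 1, and let $U$ depend on a row only through player $1$'s action. Let $\mathcal A^\circ$ consist of the joint actions whose first coordinate lies in the original set $\mathcal A^\circ$. A bonus $\delta E_{ab}$ affects only the single joint row $a$. Thus $A^m/16\le|\mathcal C|\le A^m$.

*Part (a).* Items 1–3 of Lemma 1 remain true for the enlarged matrix, with the same optimal column strategies. The safe row is realized by player $1$ playing safe while her teammates play action $1$. The strategy $p_{ab}$ is realized by player $1$ mixing $a_1$ and $\beta_b$ while her teammates play $a_2,\dots,a_{m-1}$. In the vault, select $a$ if $\chi_\theta(x)=1$, and the safe row otherwise.

All these are product strategies that are maximin for the team. Together with a minimax strategy of player $m$, each is a Nash equilibrium of its stage game. At the other steps, let everyone play action $1$. This is a stage equilibrium by (2) and $d=1$. We have now defined $\pi_f$, and backward induction shows that $\pi_{Q^\star}$ is a Nash equilibrium of the Markov game.

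The proofs of Proposition 2, of Lemmas 10 and 11, and of the mixture statement in Proposition 3 do not use uniqueness in Lemma 1. They therefore apply to the enlarged game. In particular, we may take $\mathcal F^m=\mathcal F$.

For $j<m$, let $\mathcal F^j$ agree with $\mathcal F$ at steps $6$ and $7$. Define its earlier layers recursively as the sets of all images under the operators $\mathcal T^{j,f}$. An image at step $5$ consists of two numbers, one for the root and one for the corridor, and these are determined by $(f_6,g_6)$. The same two numbers determine the image at step $4$. Under every $\pi_f$, player $m$ moves from both gate states to the root, so the images at steps $1$ to $3$ are constant and equal to the root value. Thus $\mathcal F^j$ does not depend on the keys or on the true hypothesis, and each of its layers has at most $|\Theta|^2\le N^4$ elements.

*Part (b).* Let $\hat\pi$ be the output, and let $V$ be its expected return. Consider the deviation in which player $1$ always plays safe, and let $o$ be its probability of reaching $\top$. The algorithm could run this profile as an additional episode. Lemma 10 therefore gives $\mathbb E\,o\le2/A^2\le\frac1{32}$, so $o>\frac14$ has probability at most $\frac18$.

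Suppose that $o\le\frac14$ and that $\hat\pi$ is an $\epsilon$-CCE. The safe deviation earns at least $\frac12$ in the public room and $\frac12-\frac\delta4$ in the vault. Hence

$$V\ge\tfrac12-\tfrac\delta{16}-\epsilon.$$

Now let player $m$ deviate to $\nu_{\rm key}$, and let $\varphi(\cdot\mid x)$ be the resulting conditional law of the team's action in the vault. It depends only on the output and the keys. By (5) and the CCE condition for player $m$,

$$\tfrac12-\tfrac\delta4+\delta\,\Gamma_\theta(\varphi)\ \ge\ V-\epsilon\ \ge\ \tfrac12-\tfrac\delta{16}-2\epsilon\ =\ \tfrac12-\tfrac\delta8.$$

Thus $\Gamma_\theta(\varphi)\ge\frac18$. We have $N\ge\max\{|\mathcal C|^7,2^{42}\}$ and $n\le2^{-11}|\mathcal C|\ln N/\delta^2$, so by Lemma 11 this event has average probability at most $\frac18$. The success probability averaged over the family is at most $\frac18+\frac18=\frac14$. ∎
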